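# Beyond superconsistency in cointegrated functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing estimators of cointegrating relations among unit root curves converge at the finite dimensional rate $T$. We show that a scalar cointegrating coefficient can be estimated faster whenever some trend loading lies outside the Cameron–Martin space of the errors, which may be any linear process with four moments, one-summable coefficients and injective long run covariance. An uncorrected $t$-statistic then has a Student limit for unit root, near unit root and fractional trends, whatever the endogeneity. When the errors have short memory uniformly over directions and polynomially decaying eigenvalues, and the loadings have polynomial roughness, we find the minimax rates under unknown eigenfunctions, up to arbitrarily slowly diverging factors. For unit root trends with loadings as rough as a Gaussian error curve, the optimal estimation error is $T^{-3/2}$ and the weakest detectable trend has size $T^{-5/4}$.

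## 1 Introduction

A cointegrated functional time series (FTS) in a Hilbert space $\mathcal H$ consists of stochastic trends, which move in a finite dimensional attractor space $\mathcal H^N$, and a stationary remainder (Chang et al., 2016; Beare et al., 2017). Seo (2024) derived the limit law of the estimator of $\mathcal H^N$ given by functional principal component analysis (FPCA). That paper corrects the estimator for endogeneity, following Phillips and Hansen (1990) and Harris (1997), and tests the dimension and position of $\mathcal H^N$. As in finite dimensions, the rate is $T$ and the correction presumes exact unit roots. Elliott (1998) showed that corrections of this kind can fail under local departures from a unit root. Recent work on functional cointegrating regression also has rate $T$ (Nam and Seo, 2025, 2026).

Seo's construction avoids the inverse covariance of the stationary component, which is unbounded. We ask how much is lost by avoiding it, and obtain three answers.

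1. **The rate $T$ is generically not optimal for a scalar coefficient.** If a loading lies outside the Cameron–Martin space of the errors, a meagre subset of $\mathcal H$, a faster estimator exists. It needs no endogeneity correction, and its $t$-test remains valid near a unit root (Theorem 3.1).
2. **The gain is limited to what can be learned from about $T$ principal components.** Suppose the errors have uniformly short memory and polynomial eigenvalues, and the loadings have roughness $\gamma$ in the sense of Section 2. With unit root trends, the minimax error is $T^{-1-\gamma/2}$ (Theorems 3.2 and 3.3).
3. **Trends weaker than $1/T$ can be counted.** For the same errors, we give a test of the number of trends whose level is controlled for arbitrary non-anticipating trends. For $\gamma>1/2$ it detects unit root trends down to size $T^{-3/4-\gamma/2}$, and this is minimax (Theorems 4.1 and 4.2).

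Rates are meant up to arbitrarily slowly diverging factors. A loading drawn from the Gaussian law with the error covariance has $\gamma=1$. The upper bounds allow dependent, non-Gaussian errors, and the lower bounds cover all measurable procedures.

It is classical that a shift outside the Cameron–Martin space of a *known* Gaussian law can be detected perfectly (Grenander, 1950). Delaigle and Hall (2012) exploit this in classification. Ridge weighting is used in functional change point tests by Kirch et al. (2026) and Zhao and Feng (2026). Cross sections improve rates in panel cointegration (Phillips and Moon, 1999), and Phillips and Jiang (2026) find efficiency gains from curve data in stationary autoregression. Wright (2000) and Müller and Watson (2013) give trend-robust tests of cointegrating vectors at rate $T$. Other tests of the number of functional trends are in Nielsen et al. (2023, 2024). Our contribution is to determine how much of the infinite information survives when the covariance is unknown, and to show that using it removes endogeneity.

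Section 2 gives the assumptions, Section 3 treats estimation, Section 4 treats testing and Section 5 concludes. All proofs are in the Appendix.

Throughout, $\mathcal H$ is real, separable and infinite dimensional. We write $x\otimes y=\langle x,\cdot\rangle y$, $\|x\|_D^2=\langle Dx,x\rangle$, and $\mu_j(D)$ for the $j$th largest eigenvalue of $D$. The Euclidean norm is $|\cdot|$, and the $L^r$ norm of a real random variable is $\|\cdot\|_r$. Positive constants $c$ may change between occurrences. We write $a_T\lesssim_p b_T$ if $a_T/b_T=O_p(1)$, and $\asymp_p$ if this holds both ways. "W.h.p." means with probability tending to one. For a sequence $x_t$, put $\widehat C_x=n^{-1}\sum_{t\le n}x_t\otimes x_t$ and $\bar x=n^{-1}\sum_{t\le n}x_t$, with $n$ specified in each section. The *batch estimator* of length $h$ cuts a stretch of data into consecutive batches of length $h$ and averages $E\otimes E$ over them, where $E=h^{-1/2}\sum_{\rm batch}x_t$.

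## 2 Cointegrated FTS with rough trend loadings

Let $\{\varepsilon_t\}$ be iid and centered in a separable Hilbert space, with $\mathbb E\|\varepsilon_t\|^4<\infty$. Let $\{\mathcal F_t\}$ be a filtration such that $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. A *linear process* is an $\mathcal H$-valued series $\sum_{j\ge0}\Theta_j\varepsilon_{t-j}$ with $\sum_j(1+j)\|\Theta_j\|<\infty$. For an adapted trend $\tau_t\in\mathbb R^\varphi$ and nonrandom loadings $B,B_T:\mathbb R^\varphi\to\mathcal H$, we consider
$$Y_t=\theta Z_t+e_t,\qquad Z_t=B\tau_t+u_t,\qquad \theta\in\mathbb R,\tag{2.1}$$
$$X_t=B_T\tau_t+e_t.\tag{2.2}$$
Only $(Y_t,Z_t)$, respectively $X_t$, is observed, for $t=1,\dots,T$.

**Assumption M.** $e_t=\sum_j\Theta_j\varepsilon_{t-j}$ and $u_t$ are linear processes. The covariance $\Omega$ of $\Theta(1)\varepsilon_t$, where $\Theta(1)=\sum_j\Theta_j$, is injective.

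We call $\operatorname{ran}\Omega^{1/2}$ the Cameron–Martin space. It is a countable union of compact sets, hence meagre, and it has $N(0,\Omega)$-measure zero. The covariance $C$ of $e_t$ is also injective. Its eigenpairs are denoted by $(\lambda_j,f_j)$, in decreasing order.

**Remark 2.1.** Model (2.1) is a cointegrating regression between two curve series. It also covers a single series with $\mathcal H^N=\operatorname{span}(\beta_0+\theta\beta_1)$ for known orthonormal $\beta_0,\beta_1$. To see this, work in $\beta_0^\perp$ with $Y_t=X_t-\langle X_t,\beta_0\rangle\beta_0$ and $Z_t=\langle X_t,\beta_0\rangle\beta_1$.

Model (2.2) contains that of Seo (2024), given four moments. If $P^N$ projects onto $\mathcal H^N$, take $e_t=(I-P^N)X_t+\nu_t$ and $B_T\tau_t=P^NX_t-\nu_t$, where $\nu_t$ is auxiliary Gaussian white noise on $\mathcal H^N$.

Fix an integer $q\ge\max(2,\varphi)$. For estimation, the trend satisfies the following.

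**Assumption W.** There are numbers $d_T\ge1$ and centered, square integrable finite dimensional vectors $v_t=v(\varepsilon_t)$ such that
$$\Big(d_T^{-1}\tau_{\lceil T\cdot\rceil},\ T^{-1/2}\sum_{t\le T\cdot}v_t\Big)\to_d(G,V)$$
in $L^2[0,1]\times D[0,1]$, where $G$ is a measurable function of $V$. For each $b\ne0$, $b'\int_0^{1/2}G\ne0$ almost surely. The integrals of $G$ over the $q$ equal subintervals of $[1/2,1]$ almost surely span $\mathbb R^\varphi$.

Unit root and local-to-unity trends satisfy this with $d_T=\sqrt T$. Type II fractional trends of order $d>1/2$ satisfy it with $d_T=T^{d-1/2}$. The correlation of the trend with $e_t$ is unrestricted. Sharp rates require two more conditions.

**Assumption U.** For all $x\in\mathcal H$:

1. $\|\langle\Theta_j\varepsilon_0,x\rangle\|_4\le\psi_j\|x\|_C$, where $\sum_j(1+j)\psi_j<\infty$;
2. $\|\langle\Theta_0\varepsilon_0,x\rangle\|_2\ge c\|x\|_C$ and $\|x\|_\Omega\ge c\|x\|_C$;
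3. in model (2.1), $\|\langle u_t,x\rangle\|_2\le c\|x\|_C$.

Moreover, $\lambda_j\asymp j^{-a}$ for some $a>1$.

**Assumption R.** For some $\gamma\in(0,a)$,
$$J(\kappa):=\operatorname{tr}B^*(C+\kappa)^{-1}B\asymp\kappa^{-\gamma/a},\qquad 0<\kappa\le1.$$

Assumption U says that standardized projections of $e_t$ are uniformly I(0). Assumption R holds if $|B^*f_j|^2\asymp j^{\gamma-a-1}$. If the columns of $B$ are drawn independently from $N(0,C)$ and then fixed, it holds almost surely with $\gamma=1$, by the strong law on dyadic blocks. We call such loadings *typical*.

The lower bounds are proved in the simplest submodel.

**Assumption G.** $u_t=0$, and the $e_t$ are iid Gaussian and independent of $\{\tau_t\}$.

To express that the eigenfunctions are unknown, let $\mathcal U_\epsilon$ be the set of invertible operators $U$ with $\|U^*U-I\|\le\epsilon$. We write $\mathbb P_U$ for the law obtained when $U$ is applied to every observed curve. For $U\in\mathcal U_{1/2}$, Assumptions U and R are preserved with uniform constants. Indeed, $\|U^*x\|_C=\|x\|_{UCU^*}$, the eigenvalues change by at most a factor 2, and $J(\kappa)$ becomes $\operatorname{tr}B^*(C+\kappa(U^*U)^{-1})^{-1}B$.

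## 3 Estimation of the cointegrating coefficient and asymptotic results

Let $n=\lfloor T/2\rfloor$ and $\ell=\lfloor n/q\rfloor$. We choose a direction $w$ from the first $n$ observations. Let $\bar Y_k,\bar Z_k$ be the means over the next $q$ blocks of length $\ell$, and put $y_k=\langle w,\bar Y_k\rangle$ and $z_k=\langle w,\bar Z_k\rangle$. Define
$$\hat\theta(w)=\frac{\sum_kz_ky_k}{\sum_kz_k^2},\qquad 
t(w)=\frac{(\hat\theta(w)-\theta)(\sum_kz_k^2)^{1/2}}{\{(q-1)^{-1}\sum_k(y_k-\hat\theta(w)z_k)^2\}^{1/2}}.$$
This is ordinary least squares on a fixed number of low-frequency averages, in the spirit of Müller and Watson (2013).

### 3.1 When the usual rate can be exceeded

The usual rate is $d_T\sqrt T$, which equals $T$ for unit roots. Let $\check\theta=\langle\bar Z,\bar Y\rangle/\|\bar Z\|^2$. Let $\check\Omega$ be the batch estimator of length $\lfloor\sqrt n\rfloor$ computed from $Y_t-\check\theta Z_t$, $t\le n$. Put
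$$\check w=(\check\Omega+T^{-1/10})^{-1}\bar Z.$$

**Theorem 3.1.** *Suppose that Assumptions M and W hold in model (2.1).*

*(i) If $\operatorname{ran}B\not\subset\operatorname{ran}\Omega^{1/2}$, then, uniformly in $\theta$,*
$$d_T\sqrt T\,(\hat\theta(\check w)-\theta)\to_p0\qquad\text{and}\qquad t(\check w)\to_d t_{q-1}.$$

*(ii) If $\operatorname{ran}B\subset\operatorname{ran}\Omega^{1/2}$ and Assumption G holds, no estimator has error $o_p(d_T^{-1}T^{-1/2})$ uniformly over $|\theta|\le1$.*

**Remark 3.1.** The confidence interval based on (i) uses neither $d_T$ nor a model for the trend. In particular, the size distortion found by Elliott (1998) vanishes in the limit. The reason is that the unit vector $\Omega^{1/2}w/\|w\|_\Omega$ tends weakly to zero, whereas the limiting trend is generated by finitely many fixed functions of the innovations. This cannot happen in finite dimensions, where unit vectors have no weakly null sequences.

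### 3.2 Whitening by FPCA and the optimal rate

We now use the $K$th FPCA eigenvalue as the ridge parameter. The batch length $h$ below is needed only in Section 4.

**Assumption K.** $K\to\infty$, $h\to\infty$ and $(K+h)/T\to0$.

Define
$$\hat\kappa=\mu_K(\widehat C_Y+\widehat C_Z),\qquad \widehat S(\vartheta)=\widehat C_{Y-\vartheta Z}+\hat\kappa,\qquad 
H(\vartheta)=\|\bar Y-\vartheta\bar Z\|^2_{\widehat S(\vartheta)^{-1}}.$$
Let $\tilde\theta$ be a measurable choice with $H(\tilde\theta)\le\inf H+1/T$. This is a regularized continuously updated estimator (Hansen et al., 1996). Put
$$\hat w=\widehat S(\tilde\theta)^{-1}\bar Z.$$

**Theorem 3.2.** *Suppose that Assumptions M, W, U, R and K hold in model (2.1), and that $K^{1-\gamma}=o(d_T^2)$, which is automatic if $d_T\ge\sqrt T$. Then*
$$\hat\theta(\hat w)-\theta=O_p\big(d_T^{-1}T^{-1/2}K^{-\gamma/2}\big)\qquad\text{and}\qquad t(\hat w)\to_dt_{q-1}.$$
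*The rate holds under $\mathbb P_U$ uniformly over $|\theta|\le1$ and $U\in\mathcal U_{1/2}$.*

Under Assumptions G and R with $C$ known, $\theta$ can be recovered exactly from a finite sample. The next theorem shows what is lost when the eigenfunctions are unknown.

**Theorem 3.3.** *Suppose that Assumptions M, W, U, R and G hold in model (2.1) with $\varphi=1$. Let $\epsilon_T>0$ be arbitrary and $0<r_T=o(d_T^{-1}T^{-(1+\gamma)/2})$. Then every sequence of estimators, even one that observes $\tau_t$, satisfies*
$$\liminf_{T\to\infty}\ \sup_{U\in\mathcal U_{\epsilon_T}}\ \sup_{|\theta|\le2r_T}\mathbb P_{U}\big(|\hat\theta-\theta|\ge r_T\big)\ge\tfrac12 .$$

**Remark 3.2.** Take $d_T=\sqrt T$ and any $M_T\to\infty$. With $K=\lfloor T/\min(M_T^{1/\gamma},\sqrt T)\rfloor$, the error is uniformly $o_p(M_TT^{-1-\gamma/2})$. By Theorem 3.3, accuracy $M_T^{-1}T^{-1-\gamma/2}$ is unattainable. In this sense the minimax rate is $T^{1+\gamma/2}$. For typical loadings it is $T^{3/2}$, whatever the value of $a$. The single choice $K=\lfloor T/\log T\rfloor$ is within a logarithmic factor of optimal for all $a$ and $\gamma$.

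## 4 Applications: statistical tests based on whitened directions

### 4.1 Test for the dimension of $\mathcal H^N$

In model (2.2), consider $H_0:\varphi\le\varphi_0$. Let $p=\varphi_0+1$, $n=\lfloor T/3\rfloor$ and $\ell=\lfloor n/p\rfloor$. We use three consecutive segments of length $n$.

- The first gives $\hat\kappa=\mu_K(\widehat C_X)$ and $\widehat S=\widehat C_X+\hat\kappa$.
- The second gives $p$ block means $\bar X^\circ_1,\dots,\bar X^\circ_p$ of length $\ell$, and the space $\widehat{\mathcal W}=\operatorname{span}\{\widehat S^{-1}\bar X^\circ_k\}_{k\le p}$.
- The third gives block means $\bar X_1,\dots,\bar X_p$ of length $\ell$, and the batch estimator $\widehat\Omega$ of length $h$.

With $\eta=\sqrt{K/T}$, define
$$\widehat Q(\varphi_0)=\min_{w\in\widehat{\mathcal W}\setminus\{0\}}\ \frac{\ell\sum_{k=1}^p\langle w,\bar X_k\rangle^2}{\langle\widehat\Omega w,w\rangle+\eta\hat\kappa\|w\|^2}.$$
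Set $\widehat Q=0$ if $\hat\kappa=0$ or $\dim\widehat{\mathcal W}<p$. The statistic is the smallest root of a $p\times p$ eigenvalue problem. We reject when it exceeds the $1-\alpha$ quantile of $\chi^2_p$. Learning a direction on one subsample and studentizing on another follows Kim and Ramdas (2024).

**Theorem 4.1.** *Suppose that Assumptions M, U and K hold in model (2.2).*

*(i) If $\varphi\le\varphi_0$, the limit superior of the rejection probability is at most $\alpha$. The loadings and the adapted trend are arbitrary and may change with $T$.*

*(ii) Let $\varphi>\varphi_0$ and $\tau_t=\sum_{s=1}^tv_s+r_t$. Here $v_t=v(\varepsilon_t)$ is centered with nonsingular covariance, and $\sup_t\mathbb E|r_t|^2<\infty$. If*
$$T^2K^{-1/2}\,\mu_{\varphi_0+1}\big(B_T^*(C+\lambda_K)^{-1}B_T\big)\to\infty,\tag{4.1}$$
*then $\widehat Q(\varphi_0)\to_p\infty$.*

*Both statements hold under $\mathbb P_U$ uniformly over $U\in\mathcal U_{1/2}$.*

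Suppose that $\varphi=1$ and $B_T=\rho_T\beta$, where $\beta$ satisfies Assumption R. Then (4.1) with $\varphi_0=0$ reads $\rho_TTK^{\gamma/2-1/4}\to\infty$. If $\gamma>1/2$, some $K=o(T)$ satisfies this whenever $\rho_TT^{3/4+\gamma/2}\to\infty$. That threshold cannot be improved.

**Theorem 4.2.** *Let $X_t=\rho\beta\tau_t+e_t$ with $\sum_{t\le T}\tau_t^2=O_p(T^2)$. Suppose that Assumptions M, U and G hold, that $\beta$ satisfies Assumption R with $\gamma>1/2$, and that*
$$\sum_{k<j\le2k}\langle\beta,f_j\rangle^4=O(k^{2\gamma-2a-1}).\tag{4.2}$$
*Let $\epsilon_T>0$ be arbitrary and $\rho_T=o(T^{-3/4-\gamma/2})$. Then every sequence of tests, even one that observes $\tau_t$, satisfies*
$$\limsup_{T\to\infty}\Big\{\inf_{U\in\mathcal U_{\epsilon_T}}\mathbb P_{U,\rho=\rho_T}(\text{reject})-\sup_{U\in\mathcal U_{\epsilon_T}}\mathbb P_{U,\rho=0}(\text{reject})\Big\}\le0 .$$

Both examples following Assumption R satisfy (4.2). The detection threshold for typical loadings is therefore $T^{-5/4}$.

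**Remark 4.1.** A trend with $\rho_T=o(1/T)$ leaves the limit of $T^{-1/2}\sum_{t\le T\cdot}X_t$ unchanged. The limits of the stationarity statistics of Horváth et al. (2014) and Seo (2024) are functionals of that limit process, which carries no information about such a trend.

**Remark 4.2.** Let $\hat\varphi$ be the first of $\varphi_0=0,1,\dots$ that is not rejected. By (i), $\hat\varphi$ is an asymptotic $1-\alpha$ lower confidence bound for $\varphi$, whatever the strength or persistence of the trends. If (ii) applies with $\varphi_0=\varphi-1$, then $\mathbb P(\hat\varphi<\varphi)\to0$. This covers every fixed injective $B_T=B$. It also covers $B_T=\rho_TB$ with typical $B$, $\rho_TT^{5/4}\to\infty$ and suitable $K$.

### 4.2 Tests of the position of $\mathcal H^N$

Let $\mathcal M$ be a given finite dimensional subspace with projection $P^{\mathcal M}$. Following Seo (2024), we apply the test to $(I-P^{\mathcal M})X_t$. We use $\varphi_0=0$ for the hypothesis $\mathcal H^N\subset\mathcal M$. When $\varphi$ is known, we use $\varphi_0=\varphi-\dim\mathcal M$ for the hypothesis $\mathcal M\subset\mathcal H^N$. Assumptions M and U pass to $\mathcal M^\perp$, the eigenvalue condition by interlacing, so Theorem 4.1 applies. In particular, a unit root attractor tilted out of $\mathcal M$ in a typical direction can be detected at any angle of larger order than $T^{-5/4}$.

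## 5 Concluding remarks: limitations and open questions

The unbounded inverse covariance carries information that has no finite dimensional counterpart. For rough loadings it raises the attainable rates and makes the endogeneity correction unnecessary.

Several cautions apply. The curves are assumed to be fully observed, and a fixed grid or presmoothing would limit the gain. The Student limits hold for fixed loadings and error laws, and are not claimed to be uniform near the Cameron–Martin space. For smooth loadings, (4.1) favors small $K$, which agrees with the simulations of Seo (2024). Sample splitting costs a constant factor, and we have not studied finite sample performance. Exact minimax constants, vector coefficients and deterministic terms remain open.

## Appendix: Mathematical proofs

### A Preliminary results

We use the decomposition of Phillips and Solo (1992):
$$e_t=\Theta(1)\varepsilon_t+\tilde e_{t-1}-\tilde e_t,\qquad \tilde e_t=\sum_{j\ge0}\Big(\sum_{i>j}\Theta_i\Big)\varepsilon_{t-j}.\tag{A.1}$$
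Under Assumptions U and K, put $\kappa=\lambda_K$, $A=(C+\kappa)^{-1}$, $\|x\|_+=\|x\|_{C+\kappa}$, $\|x\|_-=\|x\|_A$ and $\eta=\sqrt{K/T}$. Then $|\langle x,y\rangle|\le\|x\|_+\|y\|_-$, $\|x\|_\Omega\asymp\|x\|_C$ and $d:=\operatorname{tr}CA\asymp K$. Expanding in the basis $f_j$ gives
$$\mathbb E\langle\xi,x\rangle^2\le b\|x\|_C^2\ \text{ for all }x\quad\Longrightarrow\quad\mathbb E\|\xi\|_-^2\le bd.\tag{A.2}$$
This applies to $e_t$, $u_t$ and $\tilde e_t$ with bounded $b$, and to a mean of $m$ consecutive $e_t$ with $b=c/m$.

All bounds below that use Assumptions U and R depend on those assumptions only through their constants. They therefore hold along any sequence $U_T\in\mathcal U_{1/2}$, which gives the stated uniformity. The one exception is Step 4 in the proof of Theorem 3.2, which is needed only for the Student limit.

**Lemma A.1.** *Under Assumptions M, U and K:*

*(i) $\langle\widehat C_ex,x\rangle\ge c\|x\|_C^2-o_p(1)\|x\|_+^2$ uniformly in $x$.*

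*(ii) $\|(\widehat C_e-C)x\|_-=O_p(\eta)$ for each fixed $x$.*

*(iii) In either model and for any trend, $\hat\kappa=O_p(\kappa)$. Moreover, w.h.p., $\hat\kappa\ge c\kappa$ and $\widehat C_e+\hat\kappa\ge c(C+\kappa)$.*

*Proof.* (i) We adapt the Gaussian smoothing argument of Oliveira (2016) to dependent data. Let $y_t=A^{1/2}e_t$ and $\sigma^2(x)=\mathbb E\chi^2$, where $\chi=\langle A^{1/2}\Theta_0\varepsilon_t,x\rangle$. The form $\sigma^2$ has norm at most 1 and trace at most $d$, and $\mathbb E\chi^4\le c_1\sigma^4(x)$. For an independent copy $\chi'$, any real $b$ and $s>0$,
$$\big(\mathbb Ee^{-s(b+\chi)^2}\big)^2\le\mathbb Ee^{-s(\chi-\chi')^2/2}\le\exp\{-s\sigma^2(x)+c_1s^2\sigma^4(x)\}.$$
Since $\langle y_t,x\rangle-\chi$ is $\mathcal F_{t-1}$-measurable, successive conditioning gives $\mathbb Ee^{F(x)}\le1$ for
$$F(x)=\tfrac n2\{s\sigma^2(x)-c_1s^2\sigma^4(x)\}-s\sum_{t\le n}\langle y_t,x\rangle^2 .$$

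Take $s=\{(d+\log n)/n\}^{1/3}\to0$ and $\nu=s/d$. On $\mathcal H_N=\operatorname{span}(f_1,\dots,f_N)$, let $\pi_x=N(x,\nu I)$. By Markov's inequality, $\int e^Fd\pi_0\le n$ with probability at least $1-1/n$. On this event Jensen's inequality gives, for all $x\in\mathcal H_N$,
$$\int F\,d\pi_x\le\mathrm{KL}(\pi_x\|\pi_0)+\log n=\|x\|^2/(2\nu)+\log n.$$
For $\|x\|\le1$ we have $\int\sigma^2d\pi_x\ge\sigma^2(x)$ and $\int\sigma^4d\pi_x\le8(1+3\nu^2d^2)\le32$. Hence, on the unit ball of $\mathcal H_N$,
$$\frac1n\sum_t\langle y_t,x\rangle^2\ge\frac{\sigma^2(x)}2-16c_1s-\frac\nu n\sum_t\|y_t\|^2-\frac{1/(2\nu)+\log n}{sn}.$$
The events on which this inequality holds decrease in $N$. It therefore holds on the unit ball of $\mathcal H$ with probability at least $1-1/n$. The three subtracted terms are $O_p(s)$. Substituting $A^{-1/2}x/\|x\|_+$ for $x$ and using U(2) proves (i).

(ii) Replacing $\varepsilon_{t-j}$ by an independent copy changes $\langle e_t,x\rangle\langle e_t,y\rangle$ by at most $4\psi_j(\sum_i\psi_i)\|x\|_C\|y\|_C$ in $L^2$. This also bounds the martingale projection of the product at lag $j$ (Wu, 2005). Projections at the same lag are orthogonal across $t$. The sample mean of the product thus has variance at most $c\|x\|_C^2\|y\|_C^2/n$. Now apply (A.2).

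(iii) Let $\widehat D$ be the operator whose $K$th eigenvalue is $\hat\kappa$, and write $B$ for the loading in either model. The trend does not enter the quadratic form of $\widehat D$ on $\ker B^*$. Compress $\widehat D$ to $\ker B^*\cap\overline{\operatorname{span}}(f_j:j>K/2)$, which has codimension at most $\varphi+K/2$. The compression has expected trace $O(K^{1-a})$, so interlacing gives $\hat\kappa=O_p(K^{-a})$.

Next, $\ker B^*\cap\mathcal H_{2K}$ has dimension at least $K$ for large $T$. On it, $\|x\|_+\asymp\|x\|_C$ and $\langle\widehat Dx,x\rangle\ge c\langle\widehat C_ex,x\rangle$. In model (2.1) the latter follows from $\widehat C_e\le(1+\theta^2)(\widehat C_Y+\widehat C_Z)$. Part (i) then gives $\hat\kappa\ge c\lambda_{2K}\ge c\kappa$ w.h.p. Applying (i) once more gives the last claim. ∎

**Lemma A.2.** *Under Assumptions M, U and K, let $w$ be $\mathcal F_m$-measurable with $\|w\|_+=1$. Let $I\subset(m,T]$ be an interval of length $\asymp T$. Let $\widehat\Omega_e$ be the batch estimator of length $h$ computed from $\{e_t\}_{t\in I}$. Then*
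$$|I|^{-1/2}\sum_{t\in I}\langle w,e_t\rangle=|I|^{-1/2}\sum_{t\in I}\langle w,\Theta(1)\varepsilon_t\rangle+O_p(\eta),$$
$$\langle\widehat\Omega_ew,w\rangle^{1/2}=\|w\|_\Omega(1+o_p(1))+O_p(\eta).$$
*Both left sides are $O_p(\|w\|_+)$ uniformly over any $\mathcal F_m$-measurable subspace of bounded dimension.*

*Proof.* The first formula follows from (A.1) and (A.2). For the second, apply (A.1) to each batch. Given $\mathcal F_m$, the leading terms are iid with variance $\|w\|_\Omega^2$ and bounded kurtosis, and their number diverges. Their mean square is thus $\|w\|^2_\Omega(1+o_p(1))$.

Split each boundary term $\tilde e_t$ into $\mathbb E[\tilde e_t|\mathcal F_m]$ and a remainder independent of $\mathcal F_m$. The remainders contribute a mean square of $O_p(\|w\|_C^2/h)$. With $\tilde\psi_j=\sum_{i>j}\psi_i$,
$$\sum_{t\ge m}\mathbb E\big\|\mathbb E[\tilde e_t|\mathcal F_m]\big\|_-^2\le d\sum_j(j+1)\tilde\psi_j^2=O(K).$$
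So the conditional means contribute $O_p(K/T)$, and the triangle inequality gives the second formula. For the last claim, apply both formulas to a $\|\cdot\|_+$-orthonormal basis. ∎

**Lemma A.3.** *Suppose that Assumptions M and W hold in model (2.1). Let $w$ be $\mathcal F_n$-measurable with $B^*w\neq0$ w.h.p. Put $s=\|w\|_\Omega$ and $g_t=\langle w,\Theta(1)\varepsilon_t\rangle/s$. Assume that*

*(a) $\mathbb E[g_{n+1}^4|\mathcal F_n]=o_p(T)$;*

*(b) $\langle w,\tilde e_{n+k\ell}\rangle=o_p(s\sqrt T)$ for $0\le k\le q$, and $\langle w,\bar u_k\rangle=o_p(d_T|B^*w|)$ for $1\le k\le q$.*

*Then $\hat\theta(w)-\theta=O_p\{s/(d_T\sqrt T|B^*w|)\}$. Furthermore, $t(w)\to_dt_{q-1}$ if also*

*(c) $\langle Dx,w\rangle=o_p(s)$ for each $x$, where $D$ is a fixed operator with $\|\cdot\|_D\asymp\|\cdot\|_\Omega$.*

*Proof.* Let $\zeta_k$ be $\ell^{-1/2}$ times the sum of $g_t$ over block $k$, and let $b=B^*w/|B^*w|$. By (A.1) and (b),
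$$y_k-\theta z_k=s\ell^{-1/2}\{\zeta_k+o_p(1)\},\qquad z_k=d_T|B^*w|\{b'\bar\tau_k/d_T+o_p(1)\}.$$
The spanning condition in Assumption W gives $\sum_kz_k^2\asymp_pd_T^2|B^*w|^2$, and the rate follows.

Each coordinate of $x\mapsto\mathbb E[v_t\langle x,\Theta(1)\varepsilon_t\rangle]$ is bounded by $c\|x\|_D$, so it equals $\langle y,D^{1/2}x\rangle$ for some $y$. For every $x$,
$$|\langle y,D^{1/2}w\rangle|\le|\langle Dx,w\rangle|+cs\|y-D^{1/2}x\|.$$
Since $\operatorname{ran}D^{1/2}$ is dense, (c) implies $\mathbb E[g_{n+1}v_{n+1}|\mathcal F_n]\to_p0$.

Apply Lindeberg's theorem, given $\mathcal F_n$, to $\zeta$ together with finitely many increments after time $n$ of the normalized partial sums of $v_t$. By (a) and the vanishing covariance, the limit is a nonrandom Gaussian law in which $\zeta\sim N(0,I_q)$ is independent of those increments. Both $b$ and the earlier increments are $\mathcal F_n$-measurable. Hence, in any subsequential joint limit $(b,V,G,\zeta)$, the vector $\zeta$ is independent of $(b,V)$, and so of $(b,G)$. The limit of $t(w)$ is then the $t$-ratio of a Gaussian regression on an independent nonzero regressor. ∎

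### B Proofs of the results in Section 3

Put $\xi=\bar\tau/d_T$. For nonrandom, nonzero, positive semidefinite matrices $M_T$,
$$\xi'M_T\xi\asymp_p\operatorname{tr}M_T.\tag{B.1}$$
To see this, pass to a subsequence on which the leading eigenvector of $M_T$ converges, and use Assumption W.

**Proof of Theorem 3.1.** (i) Neither $\check w$ nor the estimation error depends on $\theta$. We have $\bar Z=d_TB\xi+O_p(T^{-1/2})$, so (B.1) gives $\check\theta-\theta=O_p(d_T^{-1}T^{-1/2})$.

Write $m=\lfloor\sqrt n\rfloor$. By (A.1), the normalized residual batch sums differ from those of $\Theta(1)\varepsilon_t$ by terms with mean square $O_p(1/m+m/T)$. The latter sums are iid, with covariance $\Omega$ and bounded fourth moments, and there are at least $m$ of them. Thus $\|\check\Omega-\Omega\|=O_p(T^{-1/4})$.

Let $A_0=(\Omega+T^{-1/10})^{-1}$ and $w=\check w/d_T$. The resolvent identity gives
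$$\|w-A_0B\xi\|=O_p(T^{1/5-1/4})=o_p(1),\qquad\|w\|=O_p(T^{1/10}).$$
Put $M_T=B^*A_0\Omega A_0B\le B^*A_0B$. Since $\operatorname{ran}B\not\subset\operatorname{ran}\Omega^{1/2}$, monotone convergence in the eigenbasis of $\Omega$ gives $\operatorname{tr}M_T\to\infty$. By (B.1), $s^2=\|w\|_\Omega^2\asymp_p\operatorname{tr}M_T$. Also $\xi'B^*w\ge\xi'M_T\xi+o_p(1)$, so $s^2\lesssim_p|B^*w|$.

Now apply Lemma A.3. Condition (a) holds because $\|w\|^4/s^4=O_p(T^{2/5})$. Condition (b) follows from $\|\tilde e_t\|=O_p(1)$ and $\|\bar u_k\|=O_p(T^{-1/2})$. Condition (c) holds with $D=\Omega$, because $\|\Omega A_0\|\le1$ and $s\to_p\infty$. Finally, $s/|B^*w|=O_p(1/s)\to_p0$.

(ii) Given the trend, the laws under $\theta=0$ and $\theta=d_T^{-1}T^{-1/2}$ are Gaussian shifts of each other. Their squared Cameron–Martin distance is $\sum_t\|\Omega^{-1/2}B\tau_t\|^2/(Td_T^2)=O_p(1)$. The total variation distance between the two joint laws therefore stays bounded away from one. An estimator as in the statement would distinguish them with vanishing error, a contradiction. ∎

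**Proof of Theorem 3.2.** Write $J=J(\kappa)\asymp K^\gamma$ and $\Delta=d_T\sqrt J$. Then $K=o(\Delta^2)$, and (A.2) gives
$$\frac1n\sum_{t\le n}\|u_t\|_-^2=o_p(\Delta^2),\qquad\frac1n\sum_{t\le n}\|Z_t\|_-^2=O_p(\Delta^2).\tag{B.2}$$
Choose a nonrandom $w_0$ with $\|w_0\|_+=1$ and $|B^*w_0|^2\ge J/\varphi$. By (B.1) and (B.2), $|\langle w_0,\bar Z\rangle|\asymp_p\Delta$.

*Step 1: the preliminary estimator.* Lemma A.1(iii) and (A.2) give $H(\theta)=O_p(\eta^2)$, and hence $H(\tilde\theta)=O_p(\eta^2)$. Put $\delta=\theta-\tilde\theta$ and $\widehat S=\widehat S(\tilde\theta)$. By Cauchy–Schwarz and (B.2),
$$|\langle w_0,\bar e+\delta\bar Z\rangle|\le H(\tilde\theta)^{1/2}\|w_0\|_{\widehat S}=O_p(\eta)(1+|\delta|\Delta).$$
Since $\langle w_0,\bar e\rangle=O_p(T^{-1/2})$, it follows that $|\delta|\Delta=O_p(\eta)$. Thus
$$\frac1n\sum_{t\le n}\|\delta Z_t\|_-^2=O_p(\eta^2).\tag{B.3}$$
The residuals are $e_t+\delta Z_t$. Hence $\widehat S\ge c(C+\kappa)$ w.h.p., and $\|w_0\|_{\widehat S}=O_p(1)$.

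*Step 2: the signal.* Let $\Lambda=\|\hat w\|^2_{\widehat S}=\langle\hat w,\bar Z\rangle$. W.h.p.,
$$\langle w_0,\bar Z\rangle^2\le\Lambda\|w_0\|_{\widehat S}^2,\qquad c\|\hat w\|_+^2\le\Lambda\le\|\hat w\|_+\|\bar Z\|_- .$$
So $\|\hat w\|_+\asymp_p\Delta$ and $\Lambda\asymp_p\Delta^2$. By (B.2), $\Lambda=d_T\xi'B^*\hat w+o_p(\Delta^2)$. Consequently,
$$\sqrt J\,\|\hat w\|_+\lesssim_p|B^*\hat w|.\tag{B.4}$$

*Step 3: the noise.* Let $r=\|\hat w\|_C^2/\|\hat w\|_+^2\in(0,1]$. Assumption R gives
$$|B^*\hat w|^2\le J(r\kappa)\big(\|\hat w\|_C^2+r\kappa\|\hat w\|^2\big)\le c\,r^{1-\gamma/a}J\|\hat w\|_+^2 .$$
Since $\gamma<a$, (B.4) implies $1/r=O_p(1)$. Thus $s=\|\hat w\|_\Omega\asymp_p\|\hat w\|_+$. Condition (a) of Lemma A.3 follows from U(1) and U(2). Both inner products in (b) are $O_p(\sqrt K\|\hat w\|_+)$, so (b) follows from $K=o(T)$, $K=o(\Delta^2)$ and (B.4). The lemma and (B.4) give the rate.

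*Step 4: endogeneity.* Fix $x$. From $\widehat S\hat w=\bar Z$,
$$\langle Cx,\hat w\rangle=\langle(C-\widehat C_e)x,\hat w\rangle+\langle(\widehat C_e-\widehat C_{e+\delta Z})x,\hat w\rangle+\langle x,\bar Z\rangle-\hat\kappa\langle x,\hat w\rangle .$$
The first term is $O_p(\eta\Delta)$ by Lemma A.1(ii). The second equals
$$-\frac1n\sum_{t\le n}\big\{\langle e_t,x\rangle\langle\delta Z_t,\hat w\rangle+\langle\delta Z_t,x\rangle\langle e_t+\delta Z_t,\hat w\rangle\big\},$$
which is $O_p(\eta\Delta)$ by (B.3) and Step 2. The third is $O_p(d_T)=o_p(\Delta)$, and the fourth is $O_p(\sqrt\kappa\,\Delta)$. Hence (c) holds with $D=C$. ∎

Theorem 3.3 is proved in Section D.

### C Proof of Theorem 4.1

Write $B=B_T$.

(i) If $\dim\widehat{\mathcal W}=p>\varphi$, there is an $\mathcal F_{2n}$-measurable $w\in\widehat{\mathcal W}$ with $B^*w=0$ and $\|w\|_+=1$. Otherwise $\widehat Q=0$, and we take any such $w$ in $\mathcal H$. Then $\langle w,X_t\rangle=\langle w,e_t\rangle$.

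Put $s=\|w\|_\Omega$ and $s_+^2=s^2+\eta\hat\kappa\|w\|^2$. By Lemma A.1(iii), $s_+^2\ge c\eta$ w.h.p., so $\eta=o_p(s_+)$. Apply Lemma A.2 and the conditional Lyapunov theorem. The square root of the numerator at $w$ is $s|\zeta|+O_p(\eta)$, where $\zeta\to_dN(0,I_p)$. The square root of the denominator is $s_+(1+o_p(1))$. Thus $\widehat Q\le|\zeta|^2+o_p(1)$.

(ii) *Step 1: whitening in the presence of trends.* Let $S_t=\sum_{s=1}^te_s$ and $R_t=\sum_{s=1}^tv_s$. For each coordinate $i$,
$$\sum_{t\le n}e_tR_{t,i}=S_nR_{n,i}-\sum_{t\le n}S_{t-1}v_{t,i},$$
and the last sum is a martingale. By (A.2), and by Cauchy–Schwarz for the terms in $r_t$, we get $\|\sum_{t\le n}e_t\tau_{t,i}\|_-=O_p(T\sqrt K)$. Also $\mu_\varphi(\sum_{t\le n}\tau_t\tau_t')\asymp_pT^2$. Therefore, uniformly in $x$,
$$\langle\widehat C_Xx,x\rangle\ge\min_b\frac1n\sum_{t\le n}(\langle e_t,x\rangle+b'\tau_t)^2\ge\langle\widehat C_ex,x\rangle-O_p(\eta^2)\|x\|_+^2 .$$
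By Lemma A.1, $\widehat S\ge c(C+\kappa)$ w.h.p.

*Step 2: the whitened loadings.* Let $\mathsf J=TB^*AB$ and $\widehat{\mathsf J}=TB^*\widehat S^{-1}B$. For $y\in\mathbb R^\varphi$, put $x=\sqrt TAB(I+\mathsf J)^{-1}y$ and $m(y)=y'\mathsf J(I+\mathsf J)^{-1}y$. Then $\sqrt T\langle By,x\rangle=m(y)$. Since $x$ ranges over a nonrandom space of dimension at most $\varphi$,
$$\|x\|_{\widehat S}^2\le O_p(1)\big(\|x\|_+^2+T|B^*x|^2\big)=O_p(1)\,m(y)$$
uniformly in $y$. Cauchy–Schwarz now gives $m(y)\lesssim_py'\widehat{\mathsf J}y$ uniformly in $y$.

*Step 3: every direction in $\widehat{\mathcal W}$ carries signal.* Let $\Xi^\circ$ and $\Xi$ be the $\varphi\times p$ matrices of block means of $\tau_t/\sqrt T$ on the second and third segments. The following bounds are uniform over unit vectors $b\in\mathbb R^p$. Put
$$y=\Xi^\circ b,\qquad\Lambda=y'\widehat{\mathsf J}y,\qquad\bar e_b=\sum_kb_k\bar e_k^\circ .$$
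Let $O_T$ contain $p$ leading eigenvectors of $\mathsf J$. Every subsequential limit of $O_T'\Xi^\circ$ is a nondegenerate Gaussian $p\times p$ matrix, hence invertible. So $\min\{\mu_p(\mathsf J),1\}\lesssim_p\Lambda$, and (4.1) gives $T\Lambda/\sqrt K\to_p\infty$.

The corresponding element of $\widehat{\mathcal W}$ is $w=w_1+\widehat S^{-1}\bar e_b$, where $w_1=\sqrt T\widehat S^{-1}By$. Step 1 and (A.2) give $\|w_1\|_+^2\lesssim_p\Lambda$ and $\|w\|_+^2\lesssim_p\Lambda+K/T$. The vector $w_1$ lies in the $\mathcal F_n$-measurable space $\widehat S^{-1}\operatorname{ran}B$. Lemma A.2 therefore yields
$$\sqrt T\,y'B^*w=\Lambda+\langle w_1,\bar e_b\rangle=\Lambda+O_p(\sqrt{\Lambda/T})=\Lambda(1+o_p(1)).$$
Thus $\dim B^*\widehat{\mathcal W}=p$ w.h.p. Since $|y|=O_p(1)$, we also obtain
$$\frac{\|w\|_+^2}{T^2|B^*w|^2}\lesssim_p\frac{T\Lambda+K}{(T\Lambda)^2}\to_p0.\tag{C.1}$$

*Step 4: divergence.* Let the columns of $\widehat O$ be an $\mathcal F_{2n}$-measurable orthonormal basis of $B^*\widehat{\mathcal W}$. In any subsequential joint limit, $\widehat O'\Xi$ is nondegenerate Gaussian given the limit of $(\widehat O,R_{2n}/\sqrt T)$, hence invertible. By Lemma A.2 and (C.1), the numerator of $\widehat Q$ is $\asymp_pT^2|B^*w|^2$ uniformly on $\widehat{\mathcal W}$. The denominator is $O_p(\|w\|_+^2+hT|B^*w|^2)$. The result follows from (C.1) and $h/T\to0$. ∎

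### D Proofs of Theorems 3.3 and 4.2

Write $\beta$ for the loading. We construct a prior on $U$ under which the mixture laws of the data at two parameter values have total variation distance tending to zero. The values are $\theta\in\{0,2r_T\}$ for estimation and $\rho\in\{0,\rho_T\}$ for testing. This implies Theorem 4.2 directly. It implies Theorem 3.3 because the events $|\hat\theta|<r_T$ and $|\hat\theta-2r_T|<r_T$ are disjoint.

Condition on $\tau=(\tau_1,\dots,\tau_T)$ and rotate the time index. The data become $Ux_0,\dots,Ux_{T-1}$, together with $U\beta$ in the estimation problem, where
$$x_0=\delta\beta+\xi_0,\qquad x_i=\xi_i\ \ (i\ge1),\qquad\xi_i\ \text{iid } N(0,C).$$
Under the first parameter value $\delta=0$. Under the second, $\delta=2r_T|\tau|$ or $\delta=\rho_T|\tau|$, so that
$$\delta^2T^\gamma\to_p0\ \ \text{(estimation)},\qquad\delta^2T^{\gamma-1/2}\to_p0\ \ \text{(testing)}.\tag{D.1}$$

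*Step 1: reduction to a Gram matrix.* Averaging over rotations is a standard device; see, for example, Warmuth and Vishwanathan (2005). Here it is insufficient, because the coordinates left unrotated can reveal $\delta$ exactly. We hide those coordinates with a rank one perturbation.

Let $P$ project onto $\mathcal H_N=\operatorname{span}(f_1,\dots,f_N)$, and let $P^\perp=I-P$. Assumption R implies $P^\perp\beta\ne0$. Put $M=\|P^\perp\beta\|^{-1/2}$, which diverges with $N$. Independently of everything else, draw a Haar orthogonal map $O$ of $\mathcal H_N$ and an extra curve $x_T\sim N(0,C)$. Define
$$Ux=OPx+P^\perp x+M\langle Px_T,Px\rangle P^\perp\beta .$$
The last term has operator norm at most $\|x_T\|\,\|P^\perp\beta\|^{1/2}$. For fixed $T$, therefore, $\mathbb P(U\in\mathcal U_{\epsilon_T})\to1$ as $N\to\infty$. Conditioning the prior on this event has a vanishing effect in total variation. The data are
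$$Ux_i=OPx_i+P^\perp\xi_i+\big(\delta1_{\{i=0\}}+M\langle Px_T,Px_i\rangle\big)P^\perp\beta,\qquad i<T,$$
$$U\beta=OP\beta+\big(1+M\langle Px_T,P\beta\rangle\big)P^\perp\beta .$$

Given $O,\xi_0,\dots,\xi_{T-1}$, the $T+1$ inner products with $Px_T$ are jointly Gaussian. Their covariance has a nonsingular limit as $N\to\infty$, since $\beta,x_0,\dots,x_{T-1}$ are almost surely linearly independent and $C$ is injective. Deleting the term $\delta1_{\{i=0\}}$ amounts to shifting one of them by $\delta/M$. This changes the law of the data by $o(1)$ as $N\to\infty$. By dominated convergence, we can choose a nonrandom $N=N_T$, as large as we wish, for which both errors, averaged over $\tau$, are below $1/T$.

After the deletion, the data arise from the Gram matrix of $Px_0,\dots,Px_T$, and of $P\beta$ in the estimation problem, through a Markov kernel free of $\delta$. Indeed, the law of Haar-rotated vectors depends only on their Gram matrix, and the $P^\perp\xi_i$ are independent of it. It remains to compare the laws of this Gram matrix.

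From now on we work in $\mathcal H_N$ and omit $P$. All bounds are uniform in $N$. Condition on $x_1,\dots,x_T$, and let $\mathcal V$ be their span, enlarged by $\beta$ in the estimation problem. The Gram matrix is then a function of
$$S(x_0)=\big(P_{\mathcal V}x_0,\ \|x_0\|^2\big).$$

*Step 2: bounds on the loading.* Let $b_j=\langle\beta,f_j\rangle$. Assumption R gives
$$\sum_{j\le k}b_j^2/\lambda_j\le2J(\lambda_k)\le ck^\gamma,\qquad\sum_{j>k}b_j^2\le2\lambda_kJ(\lambda_k)\le ck^{\gamma-a}.\tag{D.2}$$
For a square integer $L\ge4$, split $\beta=\beta^{(1)}+\beta^{(2)}+\beta^{(3)}$ according to the index ranges $[1,T]$, $(T,LT]$ and $(LT,N]$. At $k=\sqrt L\,T$, (D.2) gives
$$J(\lambda_k)\le ck^\gamma\big(L^{-\gamma/2}+L^{(\gamma-a)/2}\big)+ck^a\|\beta^{(2)}\|^2 .$$
Since $J(\lambda_k)\asymp k^\gamma$, we can fix $L$ so that $\|\beta^{(2)}\|^2\asymp T^{\gamma-a}$.

Define $\mathsf Xx=(\langle x_i,x\rangle)_{i=1}^T$. Let $\mathcal B$ consist of the vectors supported on $(T,LT]$ and orthogonal to $\beta^{(2)}$, so that $\dim\mathcal B\ge2T$. For a $T\times m$ standard Gaussian matrix with $m\ge T$, the smallest singular value falls below $\sqrt m-\sqrt T-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence, w.h.p., $\mathsf X$ has a right inverse $\mathsf R:\mathbb R^T\to\mathcal B$ with $\|\mathsf R\|^2\le cT^{a-1}$.

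Suppose that $g_0$ is independent of $\mathsf X$, is supported on $j>T$, and has $\|g_0\|^2\le cT^{\gamma-a}$. Then $\mathbb E|\mathsf Xg_0|^2\le cT^{1-a}T^{\gamma-a}$. So the vector $g=g_0-\mathsf R\mathsf Xg_0$ satisfies
$$\mathsf Xg=0,\qquad g\text{ is supported on }j>T,\qquad\|g\|^2=O_p(T^{\gamma-a}).\tag{D.3}$$

*Step 3: such a change of loading is invisible.* Suppose that $g\perp\mathcal V$ satisfies (D.3). The statistics $S(\xi_0+\delta\beta)$ and $S(\xi_0+\delta(\beta+g))$ have the same first component. Their second components differ by
$$D=2\delta\langle\xi_0,g\rangle+\delta^2\big(2\langle\beta,g\rangle+\|g\|^2\big).$$
Condition on $P_{\mathcal V}\xi_0$ and $\langle\xi_0,g\rangle$. This fixes $D$ and lowers the covariance of $\xi_0$ by an operator of rank at most $T+2$. The remaining covariance has $T+1$ eigenvalues of size at least $\lambda_{2T+3}$. The conditional law of $\|\xi_0+\delta\beta\|^2$ is therefore a mixture of translates of $\lambda_{2T+3}$ times a noncentral $\chi^2_{T+1}$ variable. It follows that this law has $\lambda_{2T+3}\chi_T^2$ as a convolution factor.

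The $\chi^2_T$ density is unimodal with maximum $O(T^{-1/2})$. So a translation by $D$ costs at most $c|D|T^{a-1/2}$ in total variation. We have $\|g\|_C\le\lambda_T^{1/2}\|g\|$, and (D.2) and (D.3) give $|\langle\beta,g\rangle|=O_p(T^{\gamma-a})$. The distance between the laws of the two statistics is thus
$$O_p\big(|\delta|T^{(\gamma-1)/2}+\delta^2T^{\gamma-1/2}\big)=o_p(1)\tag{D.4}$$
in both cases of (D.1).

*Step 4: estimation.* Take
$$g_0=\frac{\|\beta^{(3)}\|^2}{\|\beta^{(2)}\|^2}\,\beta^{(2)}-\beta^{(3)}.$$
Step 2 gives $\|g_0\|^2\le cT^{\gamma-a}$. Both $g_0$ and $\mathcal B$ are orthogonal to $\beta$, so $g\perp\mathcal V$. The vector $\beta+g$ vanishes beyond index $LT$. Hence
$$\|C^{-1/2}(\beta+g)\|^2\le\sum_{j\le T}b_j^2/\lambda_j+\lambda_{LT}^{-1}\big(\|\beta^{(2)}\|+\|g\|\big)^2=O_p(T^\gamma).$$
The laws of $\xi_0+\delta(\beta+g)$ and $\xi_0$ are at distance at most $|\delta|\,\|C^{-1/2}(\beta+g)\|=o_p(1)$. Combine this with (D.4), and integrate over $x_1,\dots,x_T$ and $\tau$. This proves Theorem 3.3.

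*Step 5: testing.* We use random signs, as in Ingster and Suslina (2003). Let $\beta_\omega=\sum_j\omega_jb_jf_j$, with independent symmetric signs $\omega_j$. Sign changes are orthogonal and commute with $C$. The Gram matrix therefore has the same law under $\beta_\omega$ as under $\beta$.

Take $g_0=-\beta_\omega^{(3)}$, keeping $\mathsf R$ unchanged. By Step 3, we may replace $\beta_\omega$ by $\beta_\omega+g=C^{1/2}\mathsf F\omega$, where $\mathsf F$ is linear and
$$\mathsf F\mathsf F^*=\sum_{j\le LT}\frac{b_j^2}{\lambda_j}f_j\otimes f_j+C^{-1/2}\mathsf R\,\mathsf W\,\mathsf R^*C^{-1/2},\qquad\mathsf W=\sum_{j>LT}\lambda_jb_j^2\,z_jz_j'.$$
Here the $z_j=\lambda_j^{-1/2}\mathsf Xf_j$ are iid $N(0,I_T)$. By (4.2) and $\gamma>1/2$, the first sum has Hilbert–Schmidt norm $O(T^{\gamma-1/2})$. By (D.2) and (4.2),
$$\mathbb E\|\mathsf W\|_{HS}^2\le T\Big(\sum_{j>LT}\lambda_jb_j^2\Big)^2+2T^2\sum_{j>LT}\lambda_j^2b_j^4=O(T^{2\gamma-4a+1}).$$
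Since $\|C^{-1/2}\mathsf R\|^2\le cT^{2a-1}$, the matrix $\mathsf H=\mathsf F^*\mathsf F$ satisfies $\|\mathsf H\|_{HS}=O_p(T^{\gamma-1/2})$.

Let $\chi^2$ be the chi-square divergence of the $\omega$-mixture of $N(\delta\mathsf F\omega,I)$ from $N(0,I)$. Let $\tilde\omega$ be an independent copy of $\omega$, and let $z$ be standard Gaussian. Using $\cosh x\le e^{x^2/2}$ twice, we obtain w.h.p.
$$1+\chi^2=\mathbb Ee^{\delta^2\tilde\omega'\mathsf H\omega}\le\mathbb Ee^{\delta^2z'\mathsf H\omega}\le\mathbb Ee^{\delta^4|\mathsf Hz|^2/2}=\det(I-\delta^4\mathsf H^2)^{-1/2}.$$
By (D.1), $\delta^2\|\mathsf H\|_{HS}\to_p0$, so the right side tends to one in probability. Together with (D.4), this proves Theorem 4.2. ∎

## References

Beare BK, Seo J, Seo WK. 2017. Cointegrated linear processes in Hilbert space. *Journal of Time Series Analysis* 38.

Chang Y, Kim CS, Park JY. 2016. Nonstationarity in time series of state densities. *Journal of Econometrics* 192.

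Davidson KR, Szarek SJ. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Delaigle A, Hall P. 2012. Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society B* 74.

Elliott G. 1998. On the robustness of cointegration methods when regressors almost have unit roots. *Econometrica* 66.

Grenander U. 1950. Stochastic processes and statistical inference. *Arkiv för Matematik* 1.

Hansen LP, Heaton J, Yaron A. 1996. Finite-sample properties of some alternative GMM estimators. *Journal of Business & Economic Statistics* 14.

Harris D. 1997. Principal components analysis of cointegrated time series. *Econometric Theory* 13.

Horváth L, Kokoszka P, Rice G. 2014. Testing stationarity of functional time series. *Journal of Econometrics* 179.

Ingster YI, Suslina IA. 2003. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

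Kim I, Ramdas A. 2024. Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Kirch C, Ranošová H, Wendler M. 2026. Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

Müller UK, Watson MW. 2013. Low-frequency robust cointegration testing. *Journal of Econometrics* 174.

Nam K, Seo WK. 2025. Functional regression with nonstationarity and error contamination: application to the economic impact of climate change. arXiv:2509.08591.

Nam K, Seo WK. 2026. Anthropogenic forcing, climate change, and the shape of warming: statistical inference for distributional cointegration. arXiv:2609.16509.

Nielsen MØ, Seo WK, Seong D. 2023. Inference on the dimension of the nonstationary subspace in functional time series. *Econometric Theory* 39.

Nielsen MØ, Seo WK, Seong D. 2024. Inference on common trends in functional time series. arXiv:2312.00590.

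Oliveira RI. 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166.

Phillips PCB, Hansen BE. 1990. Statistical inference in instrumental variables regression with I(1) processes. *Review of Economic Studies* 57.

Phillips PCB, Jiang L. 2026. Cross section curve data autoregression. Cowles Foundation Discussion Paper 2439R1.

Phillips PCB, Moon HR. 1999. Linear regression limit theory for nonstationary panel data. *Econometrica* 67.

Phillips PCB, Solo V. 1992. Asymptotics for linear processes. *Annals of Statistics* 20.

Seo WK. 2024. Functional principal component analysis for cointegrated functional time series. *Journal of Time Series Analysis* 45. arXiv:2011.12781.

Warmuth MK, Vishwanathan SVN. 2005. Leaving the span. *Proceedings of the Conference on Learning Theory*.

Wright JH. 2000. Confidence sets for cointegrating coefficients based on stationarity tests. *Journal of Business & Economic Statistics* 18.

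Wu WB. 2005. Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* 102.

Zhao P, Feng L. 2026. Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.
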